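# A Short Proof of the VC-dimension Lower Bounds for Comparison Based Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fournier and Teytaud bounded the convergence rate of comparison based evolution strategies in terms of the VC-dimension $V$ of the level sets of the fitness functions. We give a short, self-contained proof of their four bounds. The main step is to count rankings. We replace the dyadic recursion used for this by the pigeonhole principle: in a chain of $r$ subsets of $p$ points, some set has two neighbours that differ in at most $2p/r$ points. The constant improves, and the restriction $V\ge 3$ disappears. The same lemma handles ties and reduces the ranking term of the bound from linear to logarithmic in $V$.

**Keywords:** Evolution Strategies; Convergence Rate; VC-dimension; Chains of Sets.

## 1 Introduction

An evolution strategy [2] minimizes a fitness function by repeatedly generating $\lambda$ points and keeping $\mu$ good ones. A selection based strategy learns only which points are kept, while a full ranking strategy also learns their order. Teytaud and Gelly [10] showed that the speed of such an algorithm is limited by the number of different answers that one iteration can receive.

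Fournier and Teytaud [4] bounded this number when the level sets of the fitness functions have VC-dimension $V\ge3$. If $m$ points compete, there are at most $m^V$ selections and at most $m^V2^{4V\mu}$ ranked selections. The four resulting bounds on the convergence rate form their main result [4, Theorems 4 and 6, Corollary 7].

Most of the work in [4] lies in counting rankings, and we know of no other proof of that count. The authors round the number of points up to a power of two, split the ranking at its median to get a quadratic recurrence, unroll the recurrence over all scales, and evaluate the resulting sum. We count chains of sets with *arbitrary prescribed sizes* instead. This more general statement is easier to prove, because the sets can be removed one at a time. Among $r$ nested subsets of $p$ points, one can always be removed at a cost of $(2p/r)^V$. The total is therefore at most $((2p)^r/r!)^V\le e^{2Vp}$. We also need no estimate of binomial sums and no separate argument for elitist strategies.

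The other two ingredients are known, and we include their proofs. Lemma 1 is the counting argument of [10], and Lemma 2 is a weak form of the lemma of Sauer, Shelah, and Vapnik and Chervonenkis [8, 9, 11]. Combining them to get the selection based bound is due to [4], as is the idea of applying Sauer's lemma inside a segment of a ranking. Describing each set by means of a nearby one is also a known device: Fox, Pach and Suk [5, Theorem 3.2], building on [1], use it with Haussler's packing lemma to count set systems. Raz [7] and Cibulka and Kynčl [3] count permutations under a different notion of VC-dimension, for which the growth is superexponential from dimension 3 on.

Section 2 describes the algorithms, and Section 3 relates their speed to the number of answers. The main theorem is proved in Section 4, which ends with the extension to ties. Section 5 improves the dependence on $V$, and Section 6 concludes.

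**Notations.** Logarithms are in base 2. For a family $\mathcal S$ of sets and a set $W$, the *trace* of $\mathcal S$ on $W$ is $\mathcal S|_W=\{S\cap W: S\in\mathcal S\}$.

## 2 Selection based and full ranking strategies

We use the model of [4]. Let $D\subset\mathbb R^d$, and let $\mathcal F$ be a family of real functions on $D$. Each $f\in\mathcal F$ has a unique minimizer $f^*$, and $\{f^*:f\in\mathcal F\}=D$.

An algorithm starts from a state determined by a random seed $\omega$, which carries all its randomness. Iteration $n$ has three steps.

1. From its state, the algorithm generates $\lambda$ distinct points. In a non-elitist strategy, or $(\mu,\lambda)$-ES, these form the list $E$ of competing points. In an elitist strategy, or $(\mu+\lambda)$-ES, the points selected at the previous iteration are appended to $E$.
2. The $\ell=\min(\mu,|E|)$ points of $E$ with lowest fitness are selected. The algorithm receives their positions in $E$ as its *answer*. A *selection based* strategy receives them as a set. A *full ranking* strategy receives them sorted by fitness.
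3. The algorithm updates its state using $E$ and the answer. From the new state it proposes a point $x^{(f)}_{\omega,n}$.

In all cases $|E|\le m$, where
$$m=\lambda\ \text{ for a }(\mu,\lambda)\text{-ES},\qquad m=\mu+\lambda\ \text{ for a }(\mu+\lambda)\text{-ES}.$$
As in [4], all maps involved are measurable, and competing points have distinct fitness values. The latter assumption is dropped in Section 4.5.

## 3 From the branching factor to the convergence rate

Fix a norm on $\mathbb R^d$. Let $N(\varepsilon)$ be the largest number of points of $D$ at mutual distances at least $2\varepsilon$. We assume $2<N(\varepsilon)<\infty$, so that
$$\alpha(\varepsilon)=\bigl(1-1/\log N(\varepsilon)\bigr)^{-1}$$
is positive and finite. Let $n_{\varepsilon,\delta}$ be the first index $n$ from which on
$$\mathbb P_\omega\bigl[\|x^{(f)}_{\omega,n}-f^*\|<\varepsilon\bigr]\ge1-\delta\qquad\text{for all } f\in\mathcal F.$$
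The *convergence rate* is
$$\mathrm{CR}_\varepsilon=\exp\left(-\frac{\log N(\varepsilon)}{d\,n_{\varepsilon,1/2}}\right).$$
If there is no such index for $\delta=1/2$, then $\mathrm{CR}_\varepsilon=1$ and the bounds below are trivial.

An algorithm has *branching factor at most $K$* if, once the seed and the earlier answers are fixed, the next answer takes at most $K$ values as $f$ varies.

**Lemma 1** *If the branching factor is at most $K$ and $n=n_{\varepsilon,\delta}$ is finite, then $K^n\ge(1-\delta)N(\varepsilon)$. Consequently,*
$$\mathrm{CR}_\varepsilon\ge\exp\left(-\frac{\log K}{d}\,\alpha(\varepsilon)\right).$$

**Proof:** Choose $N(\varepsilon)$ functions of $\mathcal F$ whose minimizers are at mutual distances at least $2\varepsilon$. For a fixed seed, the $n$-th proposal is determined by the first $n$ answers, so it takes at most $K^n$ values. Each value is at distance less than $\varepsilon$ from at most one of the chosen minimizers. Thus every seed succeeds on at most $K^n$ of the chosen functions, while the expected number of successes is at least $(1-\delta)N(\varepsilon)$.

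For $\delta=1/2$ this gives $n\log K\ge\log N(\varepsilon)-1=\log N(\varepsilon)/\alpha(\varepsilon)$, which is the second claim. □

## 4 Lower bounds by counting chains

### 4.1 VC-dimension and sets of equal size

A family $\mathcal S$ *shatters* a set $T$ if $\mathcal S|_T$ contains every subset of $T$. It has *VC-dimension at most $V$*, for an integer $V\ge0$, if it shatters no set of more than $V$ points. This property passes to subfamilies and to traces. The next proof is the textbook induction (see [6]).

**Lemma 2** *Let $\mathcal S$ be a family of subsets of a $p$-element set, of VC-dimension at most $V$. Then $|\mathcal S|\le(p+1)^V$. If $p\ge1$, then $\mathcal S$ has at most $p^V$ members of any given size.*

**Proof:** We prove the first claim by induction on $p$. If $p=0$ or $V=0$, then $|\mathcal S|\le1$, since two distinct sets shatter any point at which they differ. Otherwise, delete a point $x$ from all members of $\mathcal S$. Let $\mathcal S'$ be the family obtained, and let $\mathcal S''\subseteq\mathcal S'$ consist of the sets obtained twice. If $\mathcal S''$ shatters $T$, then $\mathcal S$ shatters $T\cup\{x\}$. So $\mathcal S''$ has VC-dimension at most $V-1$, and
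$$|\mathcal S|=|\mathcal S'|+|\mathcal S''|\le p^V+p^{V-1}\le(p+1)^V.\tag{1}$$

Distinct sets of equal size remain distinct when a point is deleted. The second claim therefore follows from the first, applied to $p-1$ points. □

### 4.2 The hypothesis on level sets

The *level sets* of $\mathcal F$ are the nonempty sets $\{x\in D:f(x)<t\}$ with $f\in\mathcal F$ and $t\in\mathbb R$. From now on, we assume that they have VC-dimension at most $V$.

In [4] the thresholds $t$ are positive. This presupposes nonnegative fitness functions, since positive thresholds say nothing about the order of negative values. For such functions each of our level sets is a level set in the sense of [4], so our hypothesis is no stronger.

All the bounds have the form $\mathrm{CR}_\varepsilon\ge\exp(-H\,\alpha(\varepsilon)/d)$. Figure 1 lists the values of $H$.

| Strategy | $H$ in [4] ($V\ge3$) | $H$ in Theorem 4 (every $V$) |
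|---|---|---|
| Selection based $(\mu,\lambda)$-ES | $V\log\lambda$ | $V\log\lambda$ |
| Selection based $(\mu+\lambda)$-ES | $V\log(\mu+\lambda)$ | $V\log(\mu+\lambda)$ |
| Full ranking $(\mu,\lambda)$-ES | $V(4\mu+\log\lambda)$ | $V(3\mu+\log\lambda)$ |
| Full ranking $(\mu+\lambda)$-ES | $V(4\mu+\log(\mu+\lambda))$ | $V(3\mu+\log(\mu+\lambda))$ |

*Figure 1: The four bounds. A smaller $H$ is a stronger statement.*

### 4.3 Chains with prescribed sizes

**Lemma 3** *Let $\mathcal S$ be a family of subsets of a $p$-element set $X$, of VC-dimension at most $V$. Fix $r\ge0$ integers $0<k_1<\dots<k_r<p$. The number of chains $S_1\subset\dots\subset S_r$ in $\mathcal S$ with $|S_i|=k_i$ for all $i$ is at most*
$$\left(\frac{(2p)^r}{r!}\right)^{V}\le 2^{3Vp}.$$

**Proof:** We use induction on $r$. For $r=0$ there is one chain, the empty one.

Let $r\ge1$, and put $S_0=\emptyset$, $S_{r+1}=X$, $k_0=0$ and $k_{r+1}=p$. The $r$ numbers $k_{i+1}-k_{i-1}$, for $1\le i\le r$, add up to $p+k_r-k_1\le2p$. So we can fix an index $i$, the same for all chains, with $k_{i+1}-k_{i-1}\le 2p/r$.

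Remove $S_i$. By induction, there are at most $\bigl((2p)^{r-1}/(r-1)!\bigr)^V$ possibilities for the rest of the chain. Given the rest, $S_i$ is determined by its intersection with $W=S_{i+1}\setminus S_{i-1}$, which is a member of $\mathcal S|_W$ of size $k_i-k_{i-1}$. Lemma 2 leaves at most $|W|^V\le(2p/r)^V$ choices for it. Multiplying the two counts completes the induction.

Finally, $(2p)^r/r!\le e^{2p}\le 2^{3p}$. □

### 4.4 The four types of strategies

**Theorem 4 (Selection based and full ranking ES, elitist or not)** *Suppose that the level sets of $\mathcal F$ have VC-dimension at most $V$. Let $m=\lambda$ for a $(\mu,\lambda)$-ES and $m=\mu+\lambda$ for a $(\mu+\lambda)$-ES. Every selection based strategy satisfies*
$$\mathrm{CR}_\varepsilon\ge\exp\left(-\frac{V\log m}{d}\,\alpha(\varepsilon)\right),$$
*and every full ranking strategy satisfies*
$$\mathrm{CR}_\varepsilon\ge\exp\left(-\frac{V(3\mu+\log m)}{d}\,\alpha(\varepsilon)\right).$$

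**Proof:** Fix the seed and the earlier answers. This fixes $E$. Let $\mathcal S$ be the trace of the level sets on $E$. For $1\le k\le\ell$, the set $S_k$ of the $k$ best points of $E$ belongs to $\mathcal S$: take a threshold just above the $k$-th smallest value.

A selection based answer is the set $S_\ell$. By Lemma 2, it takes at most $m^V$ values.

A full ranking answer is determined by $X=S_\ell$ and the chain $S_1\subset\dots\subset S_{\ell-1}$ in $\mathcal S|_X$. By Lemmas 2 and 3, it takes at most $m^V2^{3V\mu}$ values.

Lemma 1 now gives both bounds. □

### 4.5 Allowing ties

We next recover the extension to equal fitness values stated in [4, Section 4.6]. Since $E$ may now repeat a point, we regard it as a set of positions. Shattered positions must hold distinct points, so $\mathcal S$ still has VC-dimension at most $V$.

Let $t$ be the $\ell$-th smallest value of $f$ on $E$, counted with multiplicity. Let $A$ and $B$ be the sets of positions where $f<t$ and $f\le t$, respectively. In the protocol of [4], the algorithm is told $A$ and $B$, and completes $A$ to a selection of $\ell$ elements of $B$. A full ranking strategy is then told the ranking of this selection, and we let it see the ties as well. This covers lexicographic and random tie-breaking.

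**Corollary 5 (Ties)** *If $V\ge1$ and ties are allowed, then $\mathrm{CR}_\varepsilon\ge\exp(-H\alpha(\varepsilon)/d)$, with $H=2V\log m$ for selection based strategies and $H=V(4\mu+2\log m)$ for full ranking strategies.*

**Proof:** Let $p=|E|$. If $p=1$ there is only one answer, so let $p\ge2$. By (1), the family $\mathcal S\cup\{\emptyset\}$ has at most $p^V+p^{V-1}+1\le2p^V$ members. As $|A|<\ell\le|B|$, the sets $A$ and $B$ range over disjoint parts of this family. Hence there are at most $(2p^V/2)^2\le m^{2V}$ pairs $(A,B)$.

Given the seed and the earlier answers, this pair determines the selection. All selected elements outside $A$ have value $t$, so only the ranking of $A$ remains to be counted. A ranking of $A$ with ties is determined by a chain of nonempty proper subsets of $A$ in $\mathcal S|_A$. There are at most $2^\mu$ choices for the sizes, and Lemma 3 allows at most $2^{3V\mu}$ chains for each choice. This gives at most $2^{4V\mu}$ rankings, and Lemma 1 applies. □

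## 5 A better dependence on the VC-dimension

The freedom to choose the sizes in Lemma 3 gives a sharper bound when $V$ is large. We return to the setting without ties.

**Proposition 6** *Under the hypotheses of Theorem 4, with $V\ge1$, every full ranking strategy satisfies*
$$\mathrm{CR}_\varepsilon\ge\exp\left(-\frac{V\log m+2\mu\log(eV)}{d}\,\alpha(\varepsilon)\right).$$

**Proof:** Fix the selected set $S_\ell$, in at most $m^V$ ways. Apply Lemma 3 only to the sets $S_V,S_{2V},\dots$ of size less than $\ell$. There are $r\le\ell/V$ of these, so the number of such chains is at most
$$\left(\frac{(2\ell)^r}{r!}\right)^V=V^{rV}\left(\frac{(2\ell/V)^r}{r!}\right)^V\le V^\ell e^{2\ell}.$$
Once this chain is known, each selected point has at most $V$ possible ranks, which leaves at most $V^\ell$ rankings. The branching factor is thus at most $m^V(eV)^{2\mu}$, and Lemma 1 applies. □

## 6 Final remarks

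For large $V$ and $\mu\ge V$, the order $\mu\log V$ cannot be improved by counting rankings more carefully. Divide $\mu=qV$ points into $V$ ordered lists of length $q$, and consider all rankings that respect each list. Their initial segments shatter no two points of the same list, so they have VC-dimension at most $V$. Placing the first points of all the lists in any order, then the second points, and so on, already gives $(V!)^q\ge(V/e)^\mu$ such rankings. This example concerns the number of answers in one iteration, and we do not claim a matching convergence rate.

Particular families may admit far fewer rankings. For the sphere functions, Fournier and Teytaud obtain a better bound by a separate argument on hyperplane arrangements [4, Proposition 8], which we have not revisited.
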